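# Learning Dynamics in Nonlinear VAE: SGD Disentangles Independent Factors near the Posterior Collapse Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The β-variational autoencoder (β-VAE) is used to learn disentangled representations, but guarantees that its training does so have been limited to linear models, which find only principal components. This study proves such a guarantee for a nonlinear VAE when the generative factors are identically distributed, so that the covariance cannot separate them. The model has a standard Gaussian prior, a diagonal posterior with input-dependent variances, and a polynomial decoder. For every $\beta$ in an interval just below the posterior collapse threshold, one-pass stochastic gradient descent from any small initialization approaches an exactly disentangled state after $O(N\log^9N)$ samples in dimension $N$. In that state, each factor has its own latent variable and all superfluous latent variables are collapsed. The result covers any number of factors, every non-Gaussian factor law satisfying moment and skewness conditions, and a class of nonlinear generative models. The analysis also identifies the mechanism. With constant posterior variances, all rotations of the representation are equally good. Input-dependent variances create a force on the rotation, and this force is the gradient of a classical contrast of independent component analysis.

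## 1 INTRODUCTION

Variational autoencoders (VAEs) (Kingma and Welling, 2013) learn a generative model together with a representation of the data. When the KL term of the objective receives a sufficiently large weight $\beta$, individual latent variables often come to represent individual generative factors (Higgins et al., 2017). This is called disentanglement. When $\beta$ is increased further, the posterior collapses to the prior and the representation is lost.

Why training produces disentanglement is poorly understood. The Gaussian prior is rotation invariant, and disentanglement is impossible without assumptions on both the model and the data (Locatello et al., 2019). Existing explanations attribute it to the diagonal posterior, but they describe optima of the objective and leave open whether training finds them.

Ichikawa and Hukushima (2023a) approached the question through the dynamics of stochastic gradient descent (SGD). For a linear VAE in high dimension, they derived the limiting differential equations and located the collapse threshold. With one factor and two latent variables, they found that an entangled representation forms first and is disentangled later. They left nonlinear models and more complex data for future work.

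That extension is necessary as soon as there are two factors. In their data model all factors have the same strength, so the covariance is unchanged when the factors are rotated. The loss of a linear VAE depends only on the covariance, and therefore it cannot distinguish the factors from their mixtures. Separating them is a problem of independent component analysis (ICA).

This study proves that a minimal nonlinear β-VAE solves this problem by ordinary SGD.

**Contributions** To our knowledge, this is the first proof that training a VAE with a Gaussian prior recovers factors that second-order statistics cannot identify. The main contributions are as follows.

- For $\beta$ just below the collapse threshold, one-pass SGD approaches an exactly disentangled state with $O(N\log^9N)$ samples. It needs no informed initialization, auxiliary variables, or added gradient noise (Theorem 4.2).
- In the region explored by training, every stationary point is either a disentangled local minimum or has a direction of negative curvature. This holds for any number of factors and of superfluous latent variables (Theorem 5.1).
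- For linearly mixed, strictly sub-Gaussian factors, such as uniform or binary ones, these minima are exactly the global optima (Corollary 5.2).
- The input dependence of the posterior variances is necessary. Without it, every rotation of the representation is a local minimum of the same loss (Theorem 5.3).
- The passage from entangled to disentangled representations follows an explicit differential equation on the orthogonal group. Its time scale is determined by the first non-Gaussian cumulant (Theorem 5.4).

### 1.1 Preliminaries

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|O\|_4^4=\sum_{k,j}O_{kj}^4$. The entrywise cube of $O$ is $O^{\circ3}$. We write $\mathrm{He}_n$ for the monic Hermite polynomials and $h_\alpha$ for the orthonormal multivariate ones. A stationary point is called *stable* if its Hessian is positive semidefinite. The constants $c,C>0$ may change between lines and never depend on $N$.

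## 2 BACKGROUND

### 2.1 Variational Autoencoders

A Gaussian VAE has prior $\mathcal N(0,I_M)$, encoder $\mathcal N(\mu(x),\operatorname{diag}\sigma^2(x))$, and decoder $\mathcal N(f(z),I_N)$. Put $z=\mu+\sigma\odot\xi$ with $\xi\sim\mathcal N(0,I_M)$. Up to a term independent of the parameters, the β-VAE objective is the expectation of
$$
-x\cdot f(z)+\tfrac12|f(z)|^2+\frac\beta2\sum_{j=1}^M\left(\mu_j^2+\sigma_j^2-1-2\log\sigma_j\right).\tag{1}
$$

### 2.2 Posterior Collapse and Rotational Symmetry

For centered data, the collapsed state $\mu=0$, $\sigma=1$, $f=0$ is stationary. It becomes unstable when $\beta$ falls below the largest eigenvalue of the data covariance (Ichikawa and Hukushima, 2023a; Li et al., 2025). If this eigenvalue is degenerate, the instability selects a subspace but no basis of it. The choice of basis is decided by higher-order terms, which are the subject of this study.

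## 3 SETTING

**Generative Model for Real Data** The data are independent copies of
$$
x=\sum_{k=1}^mU_k\,\varphi(c_k)+\sqrt\eta\,\boldsymbol n\in\mathbb R^N .
$$
The factors $c_1,\dots,c_m$ are i.i.d., the map $\varphi$ takes values in $\mathbb R^d$, and $\eta>0$. The noise $\boldsymbol n\sim\mathcal N(0,I_N)$ is independent of the factors. The unknown matrix $U=(U_1,\dots,U_m)\in\mathbb R^{N\times md}$ has orthonormal columns. The case $d=1$, $\varphi(c)=\sqrt\rho\,c$ is the spiked covariance model with a general factor law. For $d>1$, the data may depend nonlinearly on the factors.

The blocks $y_k=U_k^\top x$ are i.i.d. copies of a vector $y\in\mathbb R^d$. We choose coordinates in which its covariance $\Sigma_0$ is diagonal, with the largest eigenvalue $P$ first, and define
$$
\hat y=y^{(1)}/\sqrt P,\qquad \kappa=\big|\mathbb E[y\,\hat y^2]\big|/\sqrt P .
$$
In the spiked model with unit-variance factors, $P=\rho+\eta$ and $\kappa$ is the absolute skewness of $y$.

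**Nonlinear VAE Model** The encoder and decoder are
$$
\mu=V^\top x,\qquad
\sigma_j=\psi\big(b_j+s_j^{(1)}\cdot\mu+\mu^\top s_j^{(2)}\mu\big),\qquad
f(z)=\sum_{|\alpha|\le K}W_\alpha h_\alpha(z).
$$
Here $V\in\mathbb R^{N\times M}$ with $M\ge m$, $W_\alpha\in\mathbb R^N$, and each $s_j^{(2)}$ is symmetric. The function $\psi(t)=\log_2(1+e^t)$ is the softplus, normalized so that $\psi(0)=1$. The parameters are $\theta=(V,W,b,s)$, and $\theta=0$ is the collapsed state.

The decoder ranges over all polynomial maps of degree at most $K$, so it has no preferred latent axes. Only the diagonal form of the posterior distinguishes them. The linear VAE corresponds to $K=1$ and $s=0$.

**Training Algorithm** Let $\ell(\theta;x,\xi)$ be Eq. (1) plus a weight decay $\frac\lambda2|s|^2$ with any fixed $\lambda>0$, and let $L=\mathbb E\ell$. One-pass SGD uses a fresh pair $(x^i,\xi^i)$ at each step:
$$
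\theta^{i+1}=\theta^i-\frac\tau N\nabla\ell(\theta^i;x^i,\xi^i).\tag{2}
$$

**Disentanglement Criterion** We call $\theta$ *exactly disentangled* if there is an injection $\pi$ from the factors to the latent variables such that:

1. $\mu_{\pi(k)}$ and $\sigma_{\pi(k)}$ depend only on $y_k$, and $\mu_{\pi(k)}$ is not constant;
2. $f(z)=\sum_kU_kf_k(z_{\pi(k)})$ for some maps $f_k:\mathbb R\to\mathbb R^d$;
3. every other latent variable has $\mu_j=0$ and $\sigma_j=1$.

In the spiked model, the active columns of $V$ are then nonzero multiples of the true features.

## 4 MACROSCOPIC DYNAMICS OF NONLINEAR VAE

The loss depends on the weights through finitely many order parameters.

**Definition 4.1.** Let $\Theta=(V,W)\in\mathbb R^{N\times p}$ and $\Theta_\perp=(I-UU^\top)\Theta$. The macroscopic state consists of
$$
u=(U^\top\Theta,\,b,\,s),\qquad Q=\Theta_\perp^\top\Theta_\perp .
$$

The variable $u$ contains the overlaps with the features, and $Q$ measures the weight spent on background noise. We keep $m,d,M,K,\lambda,\eta$ and the law of $\varphi(c)$ fixed as $N$ grows. All results use the following assumptions.

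- (A.1) $\varphi(c)$ is centered and has finite moments of all orders. The eigenvalue $P$ of $\Sigma_0$ is simple, and $P>\eta$.
- (A.2) $\kappa<1$.
- (A.3) One of the following holds.
  - (i) $\kappa>0$ and $K\ge2$.
  - (ii) $d=1$, the first nonzero cumulant $\kappa_r$ of $\hat y$ beyond the variance has order $r\ge4$, and $K\ge r-1$.

In the spiked model, (A.3) holds for every non-Gaussian factor law once $K$ is large enough. This cannot be weakened, because Gaussian factors are not identifiable by any method. Nonlinear examples include Gaussian factors with $\varphi(c)=(c,(c^2-1)/2)$.

Assumption (A.2) ensures that small stable states branch off from the collapsed state. It can always be enforced by adding Gaussian noise to the inputs, which increases $P$ and leaves the third moments unchanged.

**Theorem 4.2.** There exist $\delta_0>0$ and $\beta_0\in(\eta,P)$, independent of $N$ and $U$, such that the following holds. For each $\beta\in(\beta_0,P)$ there is a constant $C$ for which SGD (2), with
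$$
\tau=(\log N)^{-5},\qquad n=\lceil CN\log^9N\rceil,
$$
and any initial state $|\theta^0|\le\delta_0$, satisfies
$$
\mathbb P\Big(|\theta^n-\theta^*|\le C\sqrt\tau\ \text{ for an exactly disentangled local minimum }\theta^*\text{ of }L\Big)\ge1-N^{-2}
$$
for all sufficiently large $N$.

The macroscopic states of the minima $\theta^*$ do not depend on $N$, so the relative error also vanishes. The initial condition allows the usual small random weights, and even $\theta^0=0$. The sample size is optimal in $N$ up to logarithms, since estimating a single noisy direction already requires order $N$ samples.

The proof has two parts. A bifurcation analysis at $\beta=P$ classifies the stationary points and shows that an energy barrier surrounds them. A comparison of two independent runs then shows that the sampling noise of SGD is enough to leave every saddle. The details are in Supplementary Materials A–C.

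## 5 RESULTS

### 5.1 Steady States

**Theorem 5.1.** There exist $\delta_1>0$ and $\beta_0<P$, independent of $N$ and $U$, such that for $\beta\in(\beta_0,P)$ the loss $L$ has exactly $2^mM!/(M-m)!$ stable stationary points in the ball $|\theta|\le\delta_1$. They have positive definite Hessians and equal loss, and each is exactly disentangled.

The count reflects the unavoidable choices of a latent variable and a sign for each factor. In the proof of Theorem 4.2, SGD stays in this ball with high probability. For a natural class of factors, no better solution exists outside it.

**Corollary 5.2.** Suppose that $d=1$ and $\mathbb Ee^{t\varphi(c)}\le e^{t^2\operatorname{Var}\varphi(c)/2}$ for all real $t$. If $\beta_0$ is sufficiently close to $P$, the minima in Theorem 5.1 are exactly the global minimizers of $L$.

Uniform and symmetric binary factors satisfy this condition, and they satisfy (A.3) with $K=3$. For them, SGD reaches a global optimum of the nonconvex objective.

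### 5.2 Entangled Plateau

Let $\mathcal O$ be the set of $m\times M$ matrices that have $M-m$ zero columns and whose other columns form an orthogonal matrix. We call its elements *frames*. A frame with entries in $\{0,\pm1\}$ is a *signed selection*.

**Theorem 5.3.** Let $\beta$ be sufficiently close to $P$ from below, and freeze $s=0$. The stable stationary points in the ball $|\theta|\le\delta_1$ then form a family $\{\theta_O:O\in\mathcal O\}$ of local minima of equal loss, with
$$
\mu=O^\top(v\cdot y_k)_{k\le m}
$$
for a nonzero $v\in\mathbb R^d$. At these points the gradient in the frozen variables satisfies
$$
|\nabla_sL(\theta_O)|^2=\chi\,\|O\|_4^4 ,\tag{3}
$$
where $\chi>0$ does not depend on $O$. As $\beta\uparrow P$,
$$
\chi\asymp
\begin{cases}
(P-\beta)^3 & \text{if } \mathbb E\hat y^3\ne0,\\
(P-\beta)^4 & \text{if } \mathbb E\hat y^3=0 \text{ and } \kappa>0,\\
(P-\beta)^{2r-2} & \text{under (A.3)(ii).}
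\end{cases}
$$

Thus, a nonlinear decoder alone does not disentangle, whatever its degree. Note also that $V^\top V$ is diagonal at every $\theta_O$. With two or more factors, orthogonality of the encoder weights therefore does not imply disentanglement.

Equation (3) explains what does. The encoder benefits from adapting its uncertainty about each factor to the input. A diagonal posterior can make this adaptation only along the latent axes, and the benefit is largest when those axes coincide with the factors. For linear mixtures with nonzero kurtosis, $\|O\|_4^4$ is proportional to the population JADE contrast of Cardoso and Souloumiac (1993).

### 5.3 Formation Process of Disentanglement

Start the gradient flow $\dot\theta=-\nabla L(\theta)$, with $s$ free, at a state $\theta_{O_0}$ on the plateau. Let $O_\beta(t)$ be the frame nearest to the $m\times M$ matrix of overlaps between the first columns of the $U_k$ and the columns of $V(t)$.

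**Theorem 5.4.** Define
$$
T_\beta=\frac{2\lambda\,(P+P^{-1})\,(1-\beta/P)}{(1-\kappa^2)\,\chi}.
$$
As $\beta\uparrow P$, the path $O_\beta(T_\beta t)$ converges uniformly on bounded intervals to the solution of
$$
\frac{\mathrm dO}{\mathrm dt}=2\big(O^{\circ3}-O(O^{\circ3})^\top O\big),\qquad O(0)=O_0 .\tag{4}
$$

Equation (4) is gradient ascent on $\|O\|_4^4$. It depends neither on the factor law nor on $K$ or $\lambda$, which affect only the time scale.

The collapsed state is unstable at a rate of order $P-\beta$. Disentanglement is much slower: $T_\beta\asymp(P-\beta)^{-2}$ for skewed factors, and $T_\beta\asymp(P-\beta)^{-5}$ for uniform or binary ones. The loss falls by only $O(\chi)$ during this stage, compared with order $(P-\beta)^2$ in reaching the plateau. A learning curve can therefore appear to have converged long before the representation is disentangled.

### 5.4 Related Work

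**Dynamics of Autoencoders** The closest work is Ichikawa and Hukushima (2023a), whose data model, one-pass setting and order-parameter approach we extend. Ichikawa and Hukushima (2023b) studied the global optimum of the linear model, and Lucas et al. (2019) showed that linear VAEs recover principal components. For deterministic nonlinear autoencoders, Refinetti and Goldt (2022) described the learning of principal components. Mendes et al. (2026) proved weak recovery of a direction hidden from the covariance, when its factor is dependent on a visible one. Wang and Lu (2017) analyzed online ICA with an explicitly supplied contrast.

**Disentanglement and ICA** The idea that diagonal posteriors favor orthogonal decoder Jacobians is due to Rolinek et al. (2019), and was developed by Kumar and Poole (2020), Reizinger et al. (2022) and Allen (2024). Our Eq. (C.2) is the Gaussian identity behind this idea (Opper and Archambeau, 2009; Allen, 2024). Identifiability has been established from non-Gaussianity (Comon, 1994), auxiliary variables (Khemakhem et al., 2020), and orthogonality conditions (Allen, 2024; Simon et al., 2026). None of these works proves that VAE training reaches the identified solution. Maximization of $\|O\|_4^4$ was studied by Zhai et al. (2020), and we use the classification of its local maxima by D. Jin (2026).

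**Posterior Collapse** Li et al. (2025) and Li (2026) studied collapsed states of nonlinear VAEs at quadratic order. The latter names the expansion along the soft directions as a next step. In our model, the term of that expansion that selects the axes has order six or higher in the weights.

## 6 CONCLUSION

This study proves that SGD on a nonlinear β-VAE separates independent factors that principal components cannot, with a nearly linear number of samples. The force responsible comes from the input-dependent posterior variances, and near the collapse threshold it is the gradient of an ICA contrast.

The result has the following limitations. First, the interval $(\beta_0,P)$ is independent of the dimension but is not quantified, and the required $N$ depends on $\beta$. In this interval the encoder means are exactly aligned with the factors, but the sampled latent variables carry little information. Second, the encoder mean is linear, and the factors are identically distributed and act on orthogonal subspaces. Third, the initialization must be small. Whether the disentangled state remains stable when $\beta$ is later lowered far below the threshold is an open question.

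## References

Allen, C. (2024). Disentanglement as identifiable pushforward factorisation. arXiv:2410.22559.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 163.

Cardoso, J.-F. and Souloumiac, A. (1993). Blind beamforming for non-Gaussian signals. *IEE Proc. F*, 140.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing*, 36.

Daneshmand, H., Kohler, J., Lucchi, A., and Hofmann, T. (2018). Escaping saddles with stochastic gradients. *ICML*.

Golubitsky, M. and Schaeffer, D. G. (1985). *Singularities and Groups in Bifurcation Theory I*. Springer.

Higgins, I. et al. (2017). β-VAE: Learning basic visual concepts with a constrained variational framework. *ICLR*.

Ichikawa, Y. and Hukushima, K. (2023a). Learning dynamics in linear VAE: Posterior collapse threshold, superfluous latent space pitfalls, and speedup with KL annealing. arXiv:2310.15440.

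Ichikawa, Y. and Hukushima, K. (2023b). High-dimensional asymptotics of VAEs: Threshold of posterior collapse and dataset-size dependence of rate-distortion curve. arXiv:2309.07663.

Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., and Jordan, M. I. (2017). How to escape saddle points efficiently. *ICML*.

Jin, D. (2026). Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431.

Khemakhem, I., Kingma, D. P., Monti, R., and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*.

Kingma, D. P. and Welling, M. (2013). Auto-encoding variational Bayes. arXiv:1312.6114.

Kumar, A. and Poole, B. (2020). On implicit regularization in β-VAEs. *ICML*.

Li, Z. (2026). Residual spectral instabilities in representation learning. arXiv:2610.11257.

Li, Z., Zhang, F., Zhang, Z., and Chen, Y. (2025). Posterior collapse as a phase transition in variational autoencoders. arXiv:2510.01621.

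Locatello, F. et al. (2019). Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*.

Lucas, J., Tucker, G., Grosse, R., and Norouzi, M. (2019). Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*.

Mendes, V. C. et al. (2026). A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680.

Opper, M. and Archambeau, C. (2009). The variational Gaussian approximation revisited. *Neural Computation*, 21.

Refinetti, M. and Goldt, S. (2022). The dynamics of representation learning in shallow, non-linear autoencoders. *ICML*.

Reizinger, P. et al. (2022). Embrace the gap: VAEs perform independent mechanism analysis. arXiv:2206.02416.

Rolinek, M., Zietlow, D., and Martius, G. (2019). Variational autoencoders pursue PCA directions (by accident). *CVPR*.

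Sandier, E. and Serfaty, S. (2004). Gamma-convergence of gradient flows with applications to Ginzburg–Landau. *Comm. Pure Appl. Math.*, 57.

Simon, M. C., Frossard, P., and De Vleeschouwer, C. (2026). Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385.

Wang, C. and Lu, Y. M. (2017). The scaling limit of high-dimensional online independent component analysis. *NeurIPS*.

Zhai, Y., Yang, Z., Liao, Z., Wright, J., and Ma, Y. (2020). Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *JMLR*, 21.

---

# Supplementary Materials

## A MACROSCOPIC FORM OF THE LOSS AND ITS GRADIENT

Let $\mathbf y=U^\top x$, $x_\perp=(I-UU^\top)x$ and $\zeta=\Theta_\perp^\top x$. Then $\zeta\sim\mathcal N(0,\eta Q)$ is independent of $(\mathbf y,\xi)$. The sample loss involves $\Theta$ only through $\Theta^\top x$ and $W^\top W$. Hence
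$$
\ell=\tilde\ell(u,Q,\zeta;\mathbf y,\xi),\qquad L(\theta)=\mathcal L(u,Q),
$$
with $\tilde\ell$ and $\mathcal L$ independent of $N$ and $U$. We write $L_\parallel(u)=\mathcal L(u,0)$.

Put $A=\nabla_\zeta\tilde\ell$ and $B=2\partial_Q\tilde\ell$. The chain rule and Gaussian integration by parts give
$$
\nabla_{\Theta_\perp}\ell=x_\perp A^\top+\Theta_\perp B,\qquad
\nabla_{\Theta_\perp}L=\Theta_\perp\Lambda,\qquad
\Lambda(u,Q)=\mathbb E\big[B+\eta\nabla_\zeta^2\tilde\ell\big].\tag{A.1}
$$

**Lemma A.1.** The following hold uniformly for $|\theta|\le1$, $\beta\le P$ and all $N$.

(a) For every $q$ and unit vector $e$, $\|e\cdot\nabla\ell\|_{L^q}\le C_q$ and $\|\nabla\ell\|_{L^q}\le C_q\sqrt N$. The first three derivatives of $L$ have bounded operator norms.

(b) The function $\mathcal L$, its $u$-derivatives, $\Lambda$, $\Xi:=\eta\mathbb E[AA^\top]$ and $\operatorname{Cov}(\nabla_u\ell)$ are Lipschitz in $(u,Q,\beta)$.

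*Proof.* The derivatives of $\psi$ and $\log\psi$ of each positive order are bounded. Thus all derivatives of $\tilde\ell$ grow polynomially in $(\zeta,\mathbf y,\xi)$. A directional derivative of $\ell$ involves $x$ only through boundedly many one-dimensional projections, and these have bounded moments. Together with (A.1), this proves (a).

For (b), use the interpolation formula
$$
\frac{\mathrm d}{\mathrm dt}\mathbb Eg(\zeta_t)=\frac\eta2\,\mathbb E\operatorname{tr}\big((Q'-Q)\nabla^2g(\zeta_t)\big),\qquad \zeta_t\sim\mathcal N\big(0,\eta(Q+t(Q'-Q))\big),
$$
which also holds for singular covariances. ∎

Let $W^{(1)}$ be the linear part of the decoder and $\Sigma_x=\operatorname{Cov}x$. Expansion at the origin gives
$$
L=\tfrac12|W|^2-\operatorname{tr}\big(W^{(1)\top}\Sigma_xV\big)+\tfrac\beta2\operatorname{tr}\big(V^\top\Sigma_xV\big)+\beta\psi'(0)^2|b|^2+\tfrac\lambda2|s|^2+O(|\theta|^3).\tag{A.2}
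$$
At $\beta=P$ this quadratic form is positive semidefinite. Its kernel consists of the vectors with $\Sigma_xV=PV$, $W^{(1)}=PV$, and all other components zero.

**Lemma A.2.** For every sufficiently small $\delta_1$, there are $\beta_0<P$ and $c,\mathcal B>0$ such that the following hold for $\beta\in(\beta_0,P]$.

(a) $\Lambda\succeq cI$ whenever $|\theta|\le2\delta_1$.

(b) If $|u_0|\le\delta_1$ and a unit vector $e$ satisfies $e^\top\nabla^2L_\parallel(u_0)e\le0$, then $\operatorname{Var}(e\cdot\nabla_u\ell)\ge c$ at every $|\theta|\le2\delta_1$.

(c) $L\ge\mathcal B$ on the sphere $|\theta|=\delta_1$.

*Proof.* (a) By (A.2), $\Lambda(0,0)\succ0$ when $\beta>\eta$. Apply continuity.

(b) Suppose that the claim fails along a sequence with $\delta_1\to0$, $\beta\to P$ and variances tending to zero. A limit point $e$ then lies in the kernel described above, so its $W^{(1)}$-component $e_W$ is nonzero. At $\theta=0$ we have $e\cdot\nabla_u\ell=-\mathbf y^\top e_W\xi$, which has positive variance. This contradicts Lemma A.1(b).

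(c) By (a), $\mathcal L(u,Q)\ge L_\parallel(u)+\frac c2\operatorname{tr}Q$. Lemma C.2 shows that, at $\beta=P$, $L_\parallel(u)>0$ for small $u\ne0$. Hence $\mathcal L$ has a positive minimum on the compact set $|u|^2+\operatorname{tr}Q=\delta_1^2$. Apply continuity in $\beta$. ∎

## B PROOF OF THEOREM 4.2

This section uses Theorem 5.1, which is proved independently in Section C. Fix $\beta$, and choose $\delta_0<\delta_1$, independently of $\beta$, so that $L\le\mathcal B/4$ on $|\theta|\le\delta_0$.

Put $l=\log N$ and $h=\tau/N$, and call $ih$ the time of step $i$. The algorithm runs for time $C_*l^4$, which is $C_*Nl^9$ steps. The constant $C_*$ is chosen in Section B.3.

### B.1 Confinement and Descent

Stop the process when it leaves $|\theta|\le2\delta_1$. Consider the martingales obtained by centering the sums of $h^2|\nabla\ell|^2$ and of $h\,e_i\cdot\nabla\ell$. Here $e_i$ is $\nabla L(\theta^i)$, a coordinate vector of $u$, $\Theta_\perp^i$, or $\theta^i-\theta^*$ for one of the finitely many minima.

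Their increments have $L^q$ norm at most $C_qh$. By the Burkholder and Doob inequalities, their maxima have $L^q$ norm $O(N^{-1/2})$. Let $\mathcal G$ be the event that all these martingales, and all step lengths $h|\nabla\ell|$, stay below $N^{-1/4}$. Taking $q$ large gives $\mathbb P(\mathcal G)\ge1-N^{-3}$.

On $\mathcal G$, for $i\le i'$ up to the stopping time,
$$
L(\theta^{i'})+h\sum_{i\le j<i'}|\nabla L(\theta^j)|^2\le L(\theta^i)+o(1),\tag{B.1}
$$
$$
\Big|u^{i'}-u^i+h\sum_{i\le j<i'}\nabla_uL(\theta^j)\Big|\le CN^{-1/4},\tag{B.2}
$$
$$
\operatorname{tr}Q^i\le e^{-cih}\operatorname{tr}Q^0+C\tau.\tag{B.3}
$$
Inequality (B.1) is Taylor's formula; the total second-order error is $O(\tau C_*l^4+N^{-1/4})=o(1)$. Inequality (B.2) is immediate. For (B.3), Lemma A.2(a) gives
$$
\operatorname{tr}Q^{i+1}\le(1-2ch)\operatorname{tr}Q^i+Ch\tau+\text{(martingale increment)},
$$
and summation by parts bounds the discounted martingale sum by $CN^{-1/4}\le\tau$.

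By (B.1), Lemma A.2(c) and the bound on the steps, the process never leaves $|\theta|\le\delta_1$ on $\mathcal G$. Consequently,
$$
h\sum_j|\nabla L(\theta^j)|^2\le C_0,\qquad \operatorname{tr}Q^i\le C_1\tau\quad\text{for }ih\ge l,\tag{B.4}
$$
where $C_0$ and $C_1$ do not depend on $C_*$ for large $N$.

### B.2 Escape from Saddles

Fix a small $\delta_2>0$. By Theorem 5.1 and compactness, there is $\gamma_0>0$ such that every $|u|\le\delta_1$ at distance at least $\delta_2$ from the minima satisfies
$$
|\nabla L_\parallel(u)|\ge\gamma_0\qquad\text{or}\qquad\lambda_{\min}\big(\nabla^2L_\parallel(u)\big)\le-\gamma_0 .
$$
Let $T$ be $2l/\gamma_0$ rounded up to a multiple of $h$. Put $\varrho=c_0/T$, where $c_0$ is a small constant.

**Lemma B.1.** Suppose that SGD starts from such a point $u_0$, with $\operatorname{tr}Q\le C_1\tau$. For large $N$, with probability at least a constant $p_0>0$, it satisfies $|u^i-u_0|>\varrho$ at some time $ih\le T$.

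The proof adapts the two-trajectory argument of C. Jin et al. (2017). Lemma A.2(b) plays the role of the noise condition of Daneshmand et al. (2018).

*Proof.* Stop a run when $|u^i-u_0|>\varrho$ or $\operatorname{tr}Q^i>C_2\tau$. For large $C_2$, (B.3) shows that stopping for the second reason has probability $o(1)$.

Suppose first that $|\nabla L_\parallel(u_0)|\ge\gamma_0$. Outside an event of probability $o(1)$, a run that has not stopped by time one has moved at least $\gamma_0/2>\varrho$ by (B.2), which is impossible. This settles the first case.

Otherwise, let $\gamma\ge\gamma_0$ be the top eigenvalue of $J=-\nabla^2L_\parallel(u_0)$, with unit eigenvector $e$. Before stopping, (A.1) gives
$$
Q^{i+1}=Q^i-h(\Lambda Q^i+Q^i\Lambda)+h\tau\,\Xi+O(h^2)+h\cdot(\text{martingale difference}).\tag{B.5}
$$
Here we used $\mathbb E[|x_\perp|^2AA^\top]=N\Xi+O(1)$, which holds because $A$ depends on at most $p$ directions of $x_\perp$. The martingale difference has conditional $L^2$ norm $O(\sqrt\tau)$, since $\operatorname{tr}Q^i=O(\tau)$.

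Run two independent copies from the same state. Let $\Delta_i$ and $D_i$ be the differences of their variables $u$ and $Q$, and put $\Lambda_0=\Lambda(u_0,0)$. Until either copy stops, Lemma A.1(b) and $\tau\le\varrho$ give
$$
\begin{aligned}
\Delta_{i+1}&=(I+hJ)\Delta_i+hR_i+h\omega_i, & |R_i|&\le C(\varrho|\Delta_i|+|D_i|),\\
D_{i+1}&=D_i-h(\Lambda_0D_i+D_i\Lambda_0)+hR_i'+h\omega_i', & |R_i'|&\le C(\tau|\Delta_i|+\varrho|D_i|+h).
\end{aligned}
$$
The $\omega_i$ and $\omega_i'$ are martingale differences. The first has bounded conditional moments, and $e\cdot\omega_i$ has conditional variance at least $c$ by Lemma A.2(b). The second has $L^2$ norm $O(\sqrt\tau)$. After either copy stops, continue the recursions with $R_i=R_i'=\omega_i'=0$ and independent standard Gaussian $\omega_i$.

Put $\mathsf g=1+h\gamma=\|I+hJ\|_{\mathrm{op}}$ and $n'=T/h$. Define
$$
\bar\Delta=\max_{i\le n'}\mathsf g^{-i}\|\Delta_i\|_{L^2},\qquad
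\bar D=\max_{i\le n'}\mathsf g^{-i}\|D_i\|_{L^2},\qquad
Y_i=h\sum_{j<i}(I+hJ)^{i-1-j}\omega_j .
$$
The linear part of the recursion for $D_i$ is a contraction. Summing geometric series gives $\bar D\le C(\sqrt{h\tau}+\tau\bar\Delta+\varrho\bar D)$, and hence $\bar D\le C(\sqrt{h\tau}+\tau\bar\Delta)$. Similarly,
$$
\mathsf g^{-i}\|Y_i\|_{L^2}\le C\sqrt h,\qquad
\mathsf g^{-i}\|\Delta_i-Y_i\|_{L^2}\le CT(\varrho\bar\Delta+\bar D).
$$
Since $T\varrho=c_0$ and $T\sqrt\tau\to0$, a small $c_0$ gives $\bar\Delta\le C\sqrt h$ and
$$
\mathsf g^{-n'}\|\Delta_{n'}-Y_{n'}\|_{L^2}\le C(c_0+o(1))\sqrt h,\tag{B.6}
$$
with $C$ independent of $c_0$.

The martingale sum $\mathsf g^{-n'}e\cdot Y_{n'}=h\sum_j\mathsf g^{-1-j}e\cdot\omega_j$ has second moment at least $ch$ and fourth moment at most $Ch^2$. By the Paley–Zygmund inequality, its absolute value exceeds $c_1\sqrt h$ with probability at least $p_1>0$. Both constants are independent of $c_0$.

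For small $c_0$, (B.6) and Chebyshev's inequality now show that, with probability at least $p_1/2$,
$$
|\Delta_{n'}|\ge\tfrac12c_1\sqrt h\,\mathsf g^{n'}\ge\tfrac12c_1N\sqrt h>2\varrho .
$$
On this event one of the copies has stopped. The copies have the same law, so the lemma holds with $p_0=p_1/5$. ∎

### B.3 Completion of the Proof

The Hessian of $L$ at a minimum $\theta^*$ is $\nabla^2L_\parallel\oplus(I\otimes\Lambda)$. By Theorem 5.1 and Lemma A.1(a), $L$ is strongly convex on a ball of radius $\delta_3$ about $\theta^*$, uniformly in $N$. Choose $\delta_2$ so small that the loss within distance $2\delta_2$ of $\theta^*$ lies below the loss on the boundary of that ball by a fixed amount.

Divide the time after $l$ into epochs of length $T$. Call an epoch *moving* if $u$ travels more than $\varrho$ from its initial value during it. By (B.2) and the Cauchy–Schwarz inequality, each moving epoch contributes at least $\varrho^2/(4T)\ge cl^{-3}$ to the sum in (B.4). On $\mathcal G$ there are therefore at most $C_3l^3$ moving epochs.

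Consider the first $\lceil4C_3l^3/p_0\rceil$ epochs. Conditionally on the past, each has probability at least $p_0$ of either moving or starting outside the hypotheses of Lemma B.1. With probability $1-e^{-cl^3}$, at least $2C_3l^3$ of them do so. On $\mathcal G$, the hypotheses can fail only because $u$ is within $\delta_2$ of a minimum.

Hence, at some time $O(l^4)$, the iterate is within $2\delta_2$ of a minimum $\theta^*$. By (B.1) it then stays in the ball of strong convexity. There,
$$
|\theta^{i+1}-\theta^*|^2\le(1-ch)|\theta^i-\theta^*|^2+Ch\tau+\text{(martingale increment)}.
$$
The argument for (B.3) gives $|\theta^i-\theta^*|^2\le C\tau$ after a further time $l$, and until the end of the run. Choose $C_*$ large enough to cover these stages. ∎

## C STABILITY ANALYSIS OF STATIONARY POINTS

By (A.1) and Lemma A.2(a), every stationary point in the ball has $\Theta_\perp=0$. The Hessian there is block diagonal, and its $\Theta_\perp$-block is positive definite. It therefore suffices to study $L_\parallel$, and we write $V,W$ for $U^\top V,U^\top W$.

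The substitution $x\to x/\sqrt P$, $V\to\sqrt PV$, $W\to W/\sqrt P$, $(\beta,\lambda)\to(\beta,\lambda)/P$ divides the loss by $P$. It preserves stationary points and the signs of their Hessian eigenvalues. We may thus assume $P=1$, and we put
$$
\beta=1-\varepsilon^2,\qquad \Sigma=I_m\otimes\Sigma_0,\qquad a_0=(1-\kappa^2)^{-1/2}.
$$
The proof applies the Lyapunov–Schmidt reduction (Golubitsky and Schaeffer, 1985) twice.

### C.1 Reduction to a Quartic Potential

Let $Z\in\mathbb R^{m\times M}$ consist of the rows of $V$ belonging to the first coordinate of each block. Let $V'$ consist of the other rows, and put $w=(W,b,V')$.

By (A.2), $L_\parallel$ is strongly convex in $w$ on a fixed neighborhood of $(u,\beta)=(0,1)$. The implicit function theorem gives a smooth minimizer $\hat w(Z,s,\beta)$, with value $F(Z,s,\beta)$. Stationary points of $L_\parallel$ in this neighborhood correspond to those of $F$. By the Schur complement formula, their Hessians have the same numbers of negative and zero eigenvalues.

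**Lemma C.1.** The function $t^{-4}F(tX,t^2S,1-t^2e)$ extends smoothly to $t=0$, where it equals $\Phi_e(X)+\frac\lambda2|S|^2$, with
$$
\Phi_e(X)=-\frac e2|X|^2+\frac14|XX^\top|^2-\frac{\kappa^2}4\sum_k(XX^\top)_{kk}^2+\frac14\sum_{i\ne j}(X^\top X)_{ij}^2 .
$$

*Proof.* Since $F$ is smooth, it suffices to compute it up to $O(t^5)$. Direct differentiation shows that $\hat w(0,s,\beta)=0$. Equation (A.2) then shows that, at $\hat w$, we have $W^{(1)}=V+O(t^2)$ and all other components of $w$ are $O(t^2)$.

*The case $s=0$.* We first minimize over $W$ for given $b,V'=O(t^2)$. Write $\operatorname{diag}\sigma^2=I+D$ and $G=V^\top\Sigma V=Z^\top Z+O(t^4)$. The optimal decoder is the $L^2$ projection of $\mathbf y$ onto the polynomials of degree at most $K$ in
$$
\tilde z=(I+D+G)^{-1/2}z .
$$
This variable is centered and has identity covariance. With $\tilde V=V(I+D+G)^{-1/2}$,
$$
\mathbb E\big[e^{\omega\cdot\tilde z-|\omega|^2/2}\,\big|\,\mathbf y\big]=\exp\big(\omega\cdot\tilde V^\top\mathbf y-\tfrac12\omega^\top\tilde V^\top\Sigma\tilde V\omega\big).\tag{C.1}
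$$
Thus $\mathbb E[h_\alpha(\tilde z)\mid\mathbf y]$ is a polynomial with coefficients $O(t^{|\alpha|})$. Since $\tilde z$ is standardized, $\mathbb Eh_\alpha(\tilde z)=O(t^3)$ for all $\alpha\ne0$. The Gram matrix of the $h_\alpha(\tilde z)$ is therefore $I+O(t^3)$.

The linear projection of $\mathbf y$ is $\Sigma\tilde V\tilde z$. Its residual is orthogonal to $h_\alpha$ for $|\alpha|\le1$. For $|\alpha|\ge2$, its correlation with $h_\alpha$ is $\mathbb E[\mathbf y\,h_\alpha(\tilde z)]+O(t^4)$, which is $O(t^3)$ when $|\alpha|\ge3$. In degree two, independence of the blocks gives
$$
\mathbb E\big[y_k^{(i)}(\tilde z\tilde z^\top-I)\big]=\mathbb E[y^{(i)}\hat y^2]\,Z_kZ_k^\top+O(t^3),
$$
where $Z_k$ is the $k$-th row of $Z$. The optimal reconstruction term is consequently
$$
-\tfrac12|\Sigma\tilde V|^2-\tfrac{\kappa^2}4\sum_k|Z_k|^4+O(t^5).
$$
The expected KL divergence is $\frac12\operatorname{tr}G+\frac14|D|^2+O(t^6)$. Expanding $(I+D+G)^{-1}$, the loss becomes
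$$
-\frac{t^2e}2|Z|^2+\frac12\operatorname{tr}V^\top(\Sigma-\Sigma^2)V+\frac12|G|^2+\frac12\operatorname{tr}GD+\frac14|D|^2-\frac{\kappa^2}4\sum_k|Z_k|^4+O(t^5).
$$
Up to the error term, the minimum is attained at $V'=0$ and $D_{jj}=-G_{jj}$. It equals $t^4\Phi_e(X)$.

*Dependence on $s$.* Let $\mathcal R=\frac12|\mathbf y-f(z)|^2$. Gaussian integration by parts gives
$$
\Gamma_j(\mathbf y):=\mathbb E_\xi\frac{\partial\ell}{\partial\sigma_j}=\sigma_j\,\mathbb E_\xi\,\partial_{z_j}^2\mathcal R+\beta(\sigma_j-\sigma_j^{-1}).\tag{C.2}
$$
At $\hat w$ this is $O(t^2)$ in every $L^q$, because $\partial_j^2\mathcal R=|\partial_jf|^2-(\mathbf y-f)\cdot\partial_j^2f$. Since $\mu=O(t)$, the envelope theorem gives
$$
\nabla_{s_j}F=\lambda s_j+\mathbb E\big[\psi'\,\Gamma_j\,(\mu,\mu\mu^\top)\big]=\lambda s_j+O(t^3).
$$
Integrating from $0$ to $s=t^2S$ completes the proof. ∎

**Lemma C.2.** There is a neighborhood of $u=0$, independent of $\varepsilon$, in which every stationary point satisfies $|Z|\le C\varepsilon$ and $|s|\le C\varepsilon^2$. At $\beta=1$, $L_\parallel(u)>0$ for all $u\ne0$ in this neighborhood.

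*Proof.* We have $\Phi_0(X)\ge(1-\kappa^2)|X|^4/(4m)$. Given $(Z,s)\ne0$, apply Lemma C.1 with $t=(|Z|^4+|s|^2)^{1/4}$ and $e=\varepsilon^2/t^2$, so that $|X|^4+|S|^2=1$. The derivative of the limiting function along $(X,2S)$ is
$$
-e|X|^2+4\Phi_0(X)+2\lambda|S|^2 .
$$
This is bounded below by a positive constant when $e$ is small. Hence no stationary point has $t$ small and $t\ge C\varepsilon$.

For $e=0$, the same lemma gives $F\ge ct^4$. Strong convexity in $w$ yields the last claim. ∎

**Lemma C.3.** The stable stationary points of $\Phi_1$ are exactly $a_0\mathcal O$. At each of them, the kernel of the Hessian is the tangent space of $a_0\mathcal O$.

*Proof.* Let $X$ be stable. Rotating columns $i$ and $j$ in their plane changes $\Phi_1$ only through $\frac12(X^\top X)_{ij}^2$. As a function of the angle, this is a squared sinusoid, whose stable stationary points are its zeros. Hence the columns of $X$ are orthogonal.

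If $\operatorname{rank}X<m$, some column is zero. Replace it by $tv$, where $v$ is a unit vector orthogonal to all the columns. Then $\Phi_1$ changes by at most $-t^2/2+t^4/4$, which contradicts stability.

Thus $X$ has rank $m$. With $E=XX^\top$, stationarity reads $(E-\kappa^2\operatorname{diag}E-I)X=0$, so $E=a_0^2I$. Since $X^\top X$ is diagonal, $X\in a_0\mathcal O$.

Conversely, up to a constant, $\Phi_1$ is the sum of a positive definite quadratic form in $XX^\top-a_0^2I$ and one in the off-diagonal part of $X^\top X$. Every point of $a_0\mathcal O$ is therefore a minimum. A direction $Y$ lies in the kernel at $a_0O$ exactly when $YO^\top+OY^\top=0$ and $Y^\top O+O^\top Y$ is diagonal. The second condition forces $Y$ to vanish on the zero columns of $O$. The first then says that $Y$ is tangent to $\mathcal O$. ∎

Define
$$
\mathcal F_\varepsilon(X,S)=\varepsilon^{-4}F(\varepsilon X,\varepsilon^2S,1-\varepsilon^2).
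$$
By Lemmas C.1–C.3 and compactness, its stable stationary points lie in any prescribed neighborhood of $a_0\mathcal O\times\{0\}$ once $\varepsilon$ is small. The same argument applies with $S$ frozen at zero.

### C.2 Exact Stationary States

Consider the scalar problem $m=M=1$. By Lemma C.3 and the implicit function theorem, it has a nondegenerate minimum at $(X,S)=(a_0,0)+O(\varepsilon)$. With $S$ frozen at zero, it has one at $X=a_\varepsilon=a_0+O(\varepsilon)$. We call these the *free* and *frozen* scalar solutions. The reflection $z\to-z$ gives a second solution of each kind.

**Lemma C.4.** Let $\pi$ be an injection. Place a free scalar solution, with either sign, on each pair $(y_k,z_{\pi(k)})$, and set all remaining parameters to zero. The resulting state is stationary and exactly disentangled. The same construction with frozen solutions is stationary in $(V,W,b)$.

*Proof.* The pairs $(y_k,\xi_{\pi(k)})$ are independent of each other and of the unused latent variables. The residual of block $k$ is orthogonal to all polynomials of degree at most $K$ in $z_{\pi(k)}$. By independence, it is orthogonal to every $h_\alpha(z)$ with $|\alpha|\le K$. Hence $\nabla_WL=0$.

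For an unused latent variable $j$, the derivatives of $\ell$ in $\mu_j$ and $\sigma_j$ vanish identically.

For $j=\pi(k)$, the total derivative of $\ell$ in $\mu_j$ depends only on $(y_k,\xi_j)$. It is uncorrelated with $y_k$ by scalar stationarity, and with the other blocks because they are centered and independent. Hence $\nabla_VL=0$.

Finally, $\partial\ell/\partial b_j$ is a centered function of $(y_k,\xi_j)$. It is therefore uncorrelated with $\mu_i$, $\mu_i\mu_{i'}$ and $\mu_i\mu_j$ for $i,i'\ne j$. The remaining components of $\nabla_{s_j}L$ vanish by scalar stationarity. ∎

Let $(v,b,f)$ be the frozen scalar solution, and let $\Gamma(y)$ be its function (C.2). Stationarity in $b$ gives $\mathbb E\Gamma=0$.

For $O\in\mathcal O$, define $\theta_O$ as follows. The encoder mean is $\mu=O^\top(v\cdot y_k)_k$, and $s=0$. The bias $b_j$ equals $b$ on the nonzero columns of $O$ and zero elsewhere. The $k$-th block of the decoder is $f((Oz)_k)$.

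**Lemma C.5.** Each $\theta_O$ is stationary in $(V,W,b)$, and its loss does not depend on $O$. Moreover,
$$
\nabla_sL(\theta_O)=\gamma_1g_1(O)+\gamma_2g_2(O),\qquad \gamma_i=\psi'(b)\,\mathbb E\big[(v\cdot y)^i\,\Gamma(y)\big],
$$
where $g_1,g_2$ are fixed polynomial maps with $g_1\perp g_2$ and $|g_i(O)|^2=\|O\|_4^4$. In particular, (3) holds with $\chi=\gamma_1^2+\gamma_2^2$.

*Proof.* At these values of $(b,s)$, the loss is invariant under orthogonal transformations of the active latent variables. Lemma C.4 thus gives stationarity in $(V,W)$ and equality of the losses.

The reconstruction error is a sum over $k$ of functions of $(y_k,(Oz)_k)$. Its second derivative in $z_j$ weights the $k$-th term by $O_{kj}^2$. Since the nonzero columns of $O$ have unit norm,
$$
\Gamma_j(\mathbf y)=\sum_kO_{kj}^2\,\Gamma(y_k).
$$
This has mean zero, which proves stationarity in $b$. By independence and centering,
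$$
\nabla_{s_j^{(1)}}L=\gamma_1\,O^\top(O_{kj}^2)_k,\qquad
\nabla_{s_j^{(2)}}L=\gamma_2\,O^\top\operatorname{diag}\big((O_{kj}^2)_k\big)\,O .
$$
Since $OO^\top=I$, their squared norms are $\gamma_i^2\sum_kO_{kj}^4$. Sum over $j$. ∎

**Lemma C.6.** For small $\varepsilon>0$, $\chi$ is positive and has the order stated in Theorem 5.3. In all cases, $\chi=O(\varepsilon^6)$.

*Proof.* Put $\sigma=\psi(b)$ and $a=\sqrt{\operatorname{Var}(v\cdot y)}=a_0\varepsilon+O(\varepsilon^2)$. The rescaling $(v,\sigma,f)\to(tv,t\sigma,f(\cdot/t))$ preserves the reconstruction term. Differentiating the KL term at $t=1$ gives $a^2+\sigma^2=1$, so $z$ is standardized. The error terms below are polynomials of bounded degree with coefficients of the stated order.

*Case (i).* Put $\mathsf k=\mathbb E[y\hat y^2]$, so that $|\mathsf k|=\kappa$. The projection computed in Lemma C.1 gives
$$
f(z)=\Sigma_0v\,z+\tfrac12a^2\mathsf k\,\mathrm{He}_2(z)+O(\varepsilon^3).
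$$
By (C.2) and $\mathbb E\Gamma=0$, we have $\Gamma=-a^2\mathsf k\cdot y+O(\varepsilon^3)$. Therefore,
$$
\gamma_1=-\psi'(0)\,a^3\,\mathbb E\hat y^3+O(\varepsilon^4),\qquad
\gamma_2=-\psi'(0)\,a^4\kappa^2+O(\varepsilon^5).
$$
This gives $\chi\asymp\varepsilon^6$ if $\mathbb E\hat y^3\ne0$, and $\chi\asymp\varepsilon^8$ otherwise.

*Case (ii).* Here $z=ay+\sigma\xi$. Equation (C.1) and the Hermite recurrence give
$$
\mathbb E_\xi\mathrm{He}_n(z)=a^n\mathrm{He}_n(y),\qquad
\mathbb E_\xi[(y-az)\mathrm{He}_n(z)]=\sigma^2a^n\mathrm{He}_{n+1}(y).
$$
The numbers $\mathsf m_n=\mathbb E\,\mathrm{He}_n(y)$ vanish for $1\le n<r$, and $\mathsf m_r=\kappa_r$. The Hermite Gram matrix of $z$ thus differs from the Gaussian one by $O(a^r)$. Hence $f(z)=az+\tilde f(z)$, where
$$
\tilde f=\sigma^2\sum_{n=r-1}^K\frac{a^n\mathsf m_{n+1}}{n!}\mathrm{He}_n+O(a^{2r-1}).
$$
Now $\partial_z^2\mathcal R=a^2-\partial_z^2[(y-az)\tilde f]+O(a^{2r-2})$. The two identities above also give
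$$
\mathbb E_\xi\,\partial_z^2[(y-az)\mathrm{He}_n(z)]=n\,a^{n-2}\big((n-1)\sigma^2-2a^2\big)\mathrm{He}_{n-1}(y).
$$
The term $n=r-1$ dominates. Using $\mathbb E\Gamma=0$ to fix the constant, we obtain
$$
\Gamma(y)=-\frac{\kappa_r\,a^{2r-4}}{(r-3)!}\,\mathrm{He}_{r-2}(y)+O(a^{2r-2}).
$$
By the recurrence,
$$
\mathbb E[y\,\mathrm{He}_{r-2}(y)]=0,\qquad \mathbb E[y^2\mathrm{He}_{r-2}(y)]=\kappa_r+2\cdot\mathbf 1_{\{r=4\}} .
$$
The second number is nonzero. For $r=4$ it equals $\operatorname{Var}(y^2)$, which is positive because $y$ has a density. Hence $\gamma_1=O(a^{2r-1})$ and $|\gamma_2|\asymp a^{2r-2}$, so $\chi\asymp\varepsilon^{4r-4}$. ∎

### C.3 The Potential on Frames

We use the following result of D. Jin (2026, Theorem 1). For completeness, we include a short version of the largest-entry argument from that paper.

**Lemma C.7.** At every stationary point of $\|O\|_4^4$ on the orthogonal group other than a signed permutation, some direction has positive second derivative. Signed permutations are nondegenerate maxima.

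*Proof.* Let $O$ be stationary and not a signed permutation. After permuting rows and columns, let $a=O_{11}$ have the largest modulus among the entries of modulus less than one. Then $a\ne0$. Let $\mathsf p$ be the first column and $\mathsf q^\top$ the first row. By the choice of $a$,
$$
\mathsf s:=\sum_{i>1}(\mathsf p_i^4+\mathsf q_i^4)\le2a^2(1-a^2).
$$
For $\Omega=e_1\mathsf p^\top-\mathsf pe_1^\top$,
$$
\Omega O=e_1e_1^\top-\mathsf p\mathsf q^\top,\qquad
\Omega^2O=ae_1e_1^\top-e_1\mathsf q^\top-\mathsf pe_1^\top+a\,\mathsf p\mathsf q^\top .
$$
Stationarity gives $\langle O^{\circ3},\mathsf p\mathsf q^\top\rangle=a^3$, and hence $\langle O^{\circ3},\Omega^2O\rangle=-\mathsf s$. Keeping only the first row and column in the sum below,
$$
\frac14\frac{\mathrm d^2}{\mathrm dt^2}\Big|_{t=0}\|e^{t\Omega}O\|_4^4
=3\sum_{k,j}O_{kj}^2(\Omega O)_{kj}^2-\mathsf s
\ge3a^2(1-a^2)^2-(1-3a^2)\,\mathsf s .
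$$
This is positive if $a^2\ge1/3$. Otherwise it is at least $a^2(1-a^2)(1+3a^2)>0$.

At a signed permutation, $\|e^{t\Omega}O\|_4^4=m-2t^2|\Omega|^2+O(t^3)$ for every antisymmetric $\Omega$. ∎

*Proof of Theorems 5.1 and 5.3.* Near $a_0\mathcal O\times\{0\}$, the polar decomposition gives coordinates
$$
X=(a_\varepsilon I+R)O+Y,\qquad \nu=(R,Y,S),
$$
where $R$ is symmetric and $Y$ is supported on the zero columns of $O$. The state $\theta_O$ corresponds to $\nu=0$.

By Lemmas C.1 and C.3, the Hessian of $\mathcal F_\varepsilon$ in $\nu$ at $\nu=0$ is $H(O)\oplus\lambda I+O(\varepsilon)$, with $H(O)\succ0$. Hence $\mathcal F_\varepsilon$ is strongly convex in $\nu$ on a tube of fixed radius. For small $\varepsilon$, this tube contains all stable stationary points.

By Lemma C.5, $\mathcal F_\varepsilon(O,0)$ is a constant $c_\varepsilon$, and the gradient in $(R,Y)$ vanishes there. With $S$ frozen, the stationary points in the tube are therefore exactly the $\theta_O$, and they are local minima. Together with Lemmas C.5 and C.6, this proves Theorem 5.3.

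Now let $S$ be free, and put $\delta=\sqrt\chi/\varepsilon^2$. By Lemma C.6, $0<\delta=O(\varepsilon)$. The $S$-gradient of $\mathcal F_\varepsilon$ at $\nu=0$ is $\delta\,\hat g(O)$, where
$$
\hat g=(\gamma_1g_1+\gamma_2g_2)/\sqrt\chi .
$$
All derivatives of $\hat g$ are bounded uniformly in $\varepsilon$, and $|\hat g(O)|^2=\|O\|_4^4$. Taylor's formula gives
$$
\frac{\mathcal F_\varepsilon(O,\delta\nu')-c_\varepsilon}{\delta^2}
=\langle\hat g(O),S'\rangle+\frac12\big\langle\nu',(H(O)\oplus\lambda I)\nu'\big\rangle+O(\varepsilon)
$$
in $C^3$ on bounded sets. By the implicit function theorem, the minimizer $\hat\nu(O)$ in each fiber is $O(\delta)$ in $C^1$, and the minimum value satisfies
$$
\Psi_\varepsilon(O)=c_\varepsilon-\frac{\delta^2}{2\lambda}\Big(\|O\|_4^4+O(\varepsilon)\Big)\quad\text{in }C^2(\mathcal O).\tag{C.3}
$$

Stable stationary points in the tube correspond to those of $\Psi_\varepsilon$, and so do nondegenerate ones. By Lemma C.7 and compactness, $\Psi_\varepsilon$ has exactly one stationary point in a fixed neighborhood of each signed selection. That point is a nondegenerate minimum, and $\Psi_\varepsilon$ has no other stable stationary point. There are $2^mM!/(M-m)!$ signed selections.

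For each signed selection $\Pi$, Lemma C.4 supplies an exactly disentangled stationary point with $(X,S)=(a_0\Pi,0)+O(\varepsilon)$. By uniqueness, it is the minimum near $\Pi$. Its loss is $m$ times that of the free scalar solution. This proves Theorem 5.1. ∎

### C.4 Proof of Corollary 5.2

We return to the original units and the full parameter space. The hypothesis gives $\mathbb Ee^{\omega\cdot x}\le e^{P|\omega|^2/2}$ for all $\omega\in\mathbb R^N$. As in Bobkov and Götze (1999), the variational formula for relative entropy then bounds the shift of the conditional mean by the mutual information:
$$
\mathbb E\big[x\cdot f(z)-\tfrac12|f(z)|^2\big]\le\tfrac12\mathbb E\big|\mathbb E[x\mid z]\big|^2\le P\,I(x;z).
$$
The expected KL term equals $I(x;z)+D_{\mathrm{KL}}(\operatorname{Law}z\,\|\,\mathcal N(0,I))$. Hence $L\ge0$ at $\beta=P$, and equality forces $s=0$ and $z\sim\mathcal N(0,I)$.

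In the case of equality, Cramér's theorem, that independent summands of a Gaussian variable are Gaussian, gives $U^\top V=0$. The same bound then holds with $\eta$ in place of $P$, so $I(x;z)=0$. It follows that $V=0$, then $b=0$, and then $W=0$. Thus the origin is the only point with $L\le0$ at $\beta=P$.

Next, the sets $\{L\le0\}$ are bounded uniformly in $N$ and in $\beta\in[P/2,P]$. Expand $f$ in a polynomial basis that is orthonormal for the law of $z$. This gives $\mathbb E[x\cdot f]\le(Pp\,\mathbb E|f|^2)^{1/2}$. On $\{L\le0\}$, the quantities $\mathbb E|f|^2$, $|s|$ and the expected KL term are therefore bounded, and so is $|V|$.

By Markov's inequality, $\mu$ and $\log\sigma$ lie in a fixed bounded set with probability at least $1/2$. This bounds $b$. It also bounds the density of $z$ from below on the unit ball, which bounds $W$.

Global minimizers thus exist, and their macroscopic states lie in a compact set independent of $N$. Any limit point as $\beta\uparrow P$ has $\mathcal L\le0$ at $\beta=P$, so it is the origin. For $\beta$ close to $P$, all global minimizers therefore lie in the ball of Theorem 5.1. ∎

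## D PROOF OF THEOREM 5.4

We use an energy–dissipation argument in the spirit of Sandier and Serfaty (2004). The flow keeps $\Theta_\perp=0$. With the notation of Section C, take as coordinates $O=O_\beta$, $\tilde\nu=\nu-\hat\nu(O)$ and $\tilde w=w-\hat w$. In the original units, with $\varepsilon^2=1-\beta/P$, Eq. (C.3) gives
$$
L=L(\theta_{O_0})-\frac\chi{2\lambda}\big(\|O\|_4^4+O(\varepsilon)\big)+\mathcal E,\qquad
\mathcal E\asymp\varepsilon^4|\tilde\nu|^2+|\tilde w|^2 .
$$
The $O(\varepsilon)$ term depends only on $O$ and is small in $C^2$. The remainder $\mathcal E$ is the sum of the second-order Taylor remainders of the two reductions. Hence $|\partial_O\mathcal E|\le C\mathcal E$.

The energy identity gives
$$
\mathcal E(t)+\int_0^t|\nabla L|^2\,\mathrm dt'\le C\chi .\tag{D.1}
$$
Since $\chi=O(\varepsilon^6)$, the flow stays in the tube, with $\tilde\nu=O(\varepsilon)$ and $\tilde w=O(\varepsilon^3)$.

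Strong convexity in $w$ gives $|\tilde w|\le C|\nabla L|$, and hence $|\nabla F|\le C|\nabla L|$. Strong convexity in $\nu$ gives $\varepsilon^4|\tilde\nu|\le C\varepsilon|\nabla F|$. Therefore $\mathcal E\le C\varepsilon^{-2}|\nabla L|^2$, and (D.1) yields
$$
\int_0^\infty|\partial_O\mathcal E|\,\mathrm dt\le C\chi/\varepsilon^2=O(\varepsilon^4).\tag{D.2}
$$

Put $\vartheta(t)=\theta(T_\beta t)/\varepsilon$. By (D.1), $\int|\dot\vartheta|^2\le CT_\beta\chi/\varepsilon^2\le C$. Moreover,
$$
\vartheta(t)=\iota\big(O_\beta(T_\beta t)\big)+O(\varepsilon),
$$
where the linear map $\iota$ places $a_0P^{-1/2}O$ in the leading rows of $V$ and $a_0P^{1/2}O$ in those of $W^{(1)}$. It satisfies $|\iota(Y)|^2=a_0^2(P+P^{-1})|Y|^2$. Along a subsequence, $\vartheta$ therefore converges on bounded intervals, uniformly and weakly in $H^1$, to a path $\iota(O(t))$ with $O(0)=O_0$.

Let $Y$ be a smooth tangent vector field on $\mathcal O$. Let $\hat Y$ be the field on parameter space that moves $O$ along $Y$ with $\tilde\nu$ and $\tilde w$ fixed. Since $\hat\nu\to0$ in $C^1$, we have $\hat Y/\varepsilon\to\iota(Y)$ uniformly along the flow.

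Integrate $\langle\dot\theta,\hat Y\rangle=-\mathrm dL(\hat Y)$ over $[0,T_\beta t]$ and divide by $\varepsilon^2$. Using (D.2),
$$
\int_0^t\big\langle\dot\vartheta,\hat Y/\varepsilon\big\rangle\,\mathrm dt'
=\frac{T_\beta\chi}{2\lambda\varepsilon^2}\int_0^t\big\langle4O_\beta^{\circ3},Y(O_\beta)\big\rangle\,\mathrm dt'+o(1),
$$
where $O_\beta$ is evaluated at $T_\beta t'$. The prefactor equals $a_0^2(P+P^{-1})$. Passing to the limit gives
$$
\int_0^t\langle\dot O,Y(O)\rangle\,\mathrm dt'=\int_0^t\langle4O^{\circ3},Y(O)\rangle\,\mathrm dt'
$$
for all $t$ and $Y$. Thus $\dot O$ is the projection of $4O^{\circ3}$ onto the tangent space of $\mathcal O$, which is Eq. (4). That equation has a unique solution, so the whole family converges. ∎
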